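# A SHARP THRESHOLD FOR THE EQUALITY OF THE GENERALIZED AND SYMMETRIC GENERALIZED GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Introduction.** Outside the locally Lipschitz class, Clarke's generalized gradient $\partial f$ treats minima and maxima differently. It is built from the epigraph alone, and it need not contain $0$ at a local maximum. J-B. Hiriart-Urruty [9, 10] therefore introduced the *symmetric generalized gradient* $Df\supset\partial f$, which always satisfies $D(-f)=-Df$. He showed that $Df=\partial f$ when $f$ is convex or locally Lipschitz [9, Part III]. We ask how far the Lipschitz hypothesis can be relaxed.

Two extensions are known. R. T. Rockafellar [12, 13] obtained the symmetry for directionally Lipschitzian functions. For a continuous function on $\mathbb R^n$, this covers every point at which $\partial f(x)$ is nonempty and contains no line. In the theory of Hamilton–Jacobi equations, E. N. Barron and R. Jensen [3] showed that a convex constraint on subgradients passes to supergradients when it depends regularly enough on the point, for instance in a Lipschitz way. The usual examples of asymmetry, such as $-|x|^{1/2}$, concern exceptional points. The constructions with prescribed generalized gradients in [4, 7] give locally Lipschitz functions, for which the question does not arise. H. V. Tran and Y. Yu [15] have recently used continuous functions with disjoint upper and lower differential graphs to build nowhere differentiable viscosity solutions.

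We prove that the regularity of $f$ can be traded against that of $\partial f$, and we find the exact threshold. Let $n\geq2$. Suppose that $f$ has a concave modulus of continuity $\omega$, and that $\partial f$ has nonempty values and a concave modulus $\sigma$, in a sense suited to unbounded sets (Definition 1). Put

$$\kappa=\liminf_{t\to0^+}\ \omega(t)\Big/\int_0^{2t}\frac{ds}{\sigma(s)}\ \in[0,+\infty].$$

Then $Df(x)$ lies within distance $2\kappa$ of $\partial f(x)$, and within distance $\kappa$ if $\partial f(x)$ contains no plane. Our main result is the converse. Whenever $\kappa>0$, there is such a function for which, **at every point**, $\partial f(x)$ is a line and $Df(x)$ is the solid cylinder of radius exactly $\kappa$ around that line.

Thus the two moduli force $Df=\partial f$ if and only if $\kappa=0$. For Hölder exponents $\alpha$ and $\beta$, this means $\alpha+\beta>1$. Moreover, no modulus of $f$ weaker than the Lipschitz one ensures by itself that $Df=\partial f$ at even one point.

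Part I fixes the notation and lists the known results that we use. The estimate is proved in Part II and the example is built in Part III. Part IV contains consequences, and shows that the restriction on planes cannot be dropped from the general form of the estimate.

## Part I: GENERALIZED GRADIENTS AND MODULI OF CONTINUITY.

**I.A.** Throughout, $E=\mathbb R^n$ is Euclidean and $n\geq2$. The closed unit ball is $B$, and $B(c,\rho)$ is an open ball. A *plane* is a two-dimensional affine subspace. We agree that $\kappa B=E$ if $\kappa=+\infty$.

Let $f$ be real-valued and continuous on an open set $\Omega\subset E$, and let $\xi=(x,f(x))$. With $\mathcal T$ denoting Clarke's tangent cone, put

$$\mathcal T_f(x)=\mathcal T(\operatorname{epi}f;\xi),\qquad \mathcal U_f(x)=\mathcal T(\operatorname{epi}f;\xi)\cap-\mathcal T(\operatorname{hypo}f;\xi).$$

The second cone is the *symmetric tangent cone*. The *radial tangent cone* $\mathcal T_f^r(x)\subset\mathcal T_f(x)$ consists of the vectors $w$ such that $\xi'+tw\in\operatorname{epi}f$ whenever $\xi'\in\operatorname{epi}f$, $t>0$ and $(\xi',t)$ is close enough to $(\xi,0)$. As in [9, Part III],

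$$\partial f(x)=\{p\mid\langle p,d\rangle\leq\mu\ \text{ for all }(d,\mu)\in\mathcal T_f(x)\}.$$

The sets $Df(x)$ and $\partial^rf(x)$ are defined in the same way from $\mathcal U_f(x)$ and $\mathcal T^r_f(x)$. When $\partial f(x)$ is nonempty, $\mathcal T_f(x)$ and $\mathcal U_f(x)$ are the epigraphs of the support functions of $\partial f(x)$ and $Df(x)$.

**I.B.** We write $\partial^-f(x)$ and $\partial^+f(x)$ for the sets of Fréchet subgradients and supergradients (the $\geq$-gradients and $\leq$-gradients of [9]). Let $N^\pm(x)$ be the closed convex cone generated by all limits

$$\lim_j\lambda_j(p_j,-1),\qquad \lambda_j>0,\quad p_j\in\partial^\pm f(x_j),\quad x_j\to x .$$

Three known results will be used.

*Polarity* ([14, Theorems 6.28 and 8.9], applied to $f$ and $-f$). One has $\mathcal T_f(x)=N^-(x)^\circ$ and $\mathcal U_f(x)=(N^-(x)+N^+(x))^\circ$. The sets $\partial f(x)$, $-\partial(-f)(x)$ and $Df(x)$ consist of the $p$ for which $(p,-1)$ belongs, respectively, to

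$$N^-(x),\qquad N^+(x),\qquad \operatorname{cl}\,(N^-(x)+N^+(x)).\tag{1.1}$$

*Stability* [6]. If continuous functions $f_j$ converge to $f$ uniformly near $x$, and $p\in\partial^\pm f(x)$, there are $x_j\to x$ and $p_j\to p$ with $p_j\in\partial^\pm f_j(x_j)$ for large $j$.

*Nagumo's theorem* [1, Chapter 1]. Let $S$ be relatively closed in an open subset $W$ of a Euclidean space. Let $X$ be a continuous vector field on $W$ with $X(\xi)\in\mathcal T(S;\xi)$ for all $\xi\in S$. From every point of $S$ there starts an integral curve which stays in $S$, and which either exists for all positive times or leaves every compact subset of $W$.

**I.C.** A *modulus* is a continuous, concave, nondecreasing function $\mathbb R_+\to\mathbb R_+$ which vanishes exactly at $0$. A mapping $g$ *has modulus* $\omega$ if $|g(x)-g(x')|\leq\omega(|x-x'|)$ for all $x,x'$.

**Definition 1.** *A set-valued mapping $\Gamma:\Omega\rightrightarrows E$ has modulus $\sigma$ if its values are nonempty, closed and convex, and*

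$$\operatorname{dist}(p,\Gamma(x'))\leq(1+|p|)\,\sigma(|x-x'|)\qquad\text{for all }x,x'\in\Omega,\ p\in\Gamma(x).$$

For example, if a unit vector field $u$ has modulus $\sigma$, so does $x\mapsto\mathbb Ru(x)$. Given two moduli $\omega$ and $\sigma$, we set

$$\Phi(t)=\int_0^t\frac{ds}{\sigma(s)},\qquad \kappa=\liminf_{t\to0^+}\frac{\omega(t)}{\Phi(2t)} .\tag{1.2}$$

Divergence of the integral is Osgood's condition [11]; in that case $\kappa=0$.

For a nonempty closed convex set $C\subset E$, let $K(C)$ be the closed cone generated by $C\times\{-1\}$. Its section at height $-1$ is $C$, and its section at height $0$ is the recession cone of $C$.

**Proposition 1.** *Let $\Gamma$ have modulus $\sigma$ and let $0\leq r<+\infty$.*

(a) *The mapping $x\mapsto K(\Gamma(x)+rB)$ has a closed graph over $\Omega$.*

(b) *If $\partial^-f\subset\Gamma$ near $x$, then $N^-(x)\subset K(\Gamma(x))$ and $\partial f(x)\subset\Gamma(x)$. If also $\partial^+f\subset\Gamma+rB$ near $x$, then $Df(x)\subset\Gamma(x)+rB$.*

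*Proof.* For (a), it is enough to consider a limit of vectors $\lambda_j(p_j,-1)$ with $\lambda_j>0$, $p_j\in\Gamma(x_j)+rB$ and $x_j\to x$. Choose $p_j'\in\Gamma(x)+rB$ such that
$$|p_j'-p_j|\leq(1+r+|p_j|)\,\sigma(|x_j-x|).$$
Since $\lambda_j(1+r+|p_j|)$ is bounded, the vectors $\lambda_j(p'_j,-1)$ have the same limit. Statement (b) follows from (a) and (1.1). ∎

## Part II: AN ESTIMATE OF THE SYMMETRIC GENERALIZED GRADIENT.

**II.A.** We state the estimate for any mapping $\Gamma$ which encloses the subgradients. One may take $\Gamma=\partial f$ whenever $\partial f$ has modulus $\sigma$.

**Theorem 1.** *Let $f:\Omega\to\mathbb R$ have modulus $\omega$, let $\Gamma$ have modulus $\sigma$, and suppose that $\partial^-f\subset\Gamma$ on $\Omega$. Then*

(a) *$Df(x)\subset\Gamma(x)+2\kappa B$ for every $x\in\Omega$;*

(b) *$Df(x)\subset\Gamma(x)+\kappa B$ if $\Gamma(x)$ contains no plane.*

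For $n=2$, the inclusion in (b) holds at every point, since a plane is then the whole space. Part (a) adapts the inf-convolution approach to the Barron–Jensen theorem (see [2]), with a kernel fitted to $\sigma$. The exact constant in (b) needs a different argument. We may suppose $\kappa<+\infty$.

*Proof of* (a). Fix $x_0\in\Omega$ and $k>2\kappa$. Since $\Phi(2t)\leq2\Phi(t)$, there are arbitrarily small $t$ with $\omega(t)<k\Phi(t)$. For such a $t$, monotone convergence gives $A>0$ such that

$$\Psi(r)=k\int_0^r\min\{As,\,1/\sigma(s)\}\,ds$$

satisfies $\Psi(t)>\omega(t)$. The function $h\mapsto\Psi(|h|)$ is of class $C^1$, and $\Psi'\sigma\leq k$. For $x$ near $x_0$, put

$$g_t(x)=\min\{f(y)+\Psi(|x-y|)\mid |y-x|\leq t\}.$$

This function is continuous and $f-\omega(t)\leq g_t\leq f$. Every minimizer $y$ satisfies $|y-x|<t$, so the vector $p_y=\nabla_x\Psi(|x-y|)$ belongs to $\partial^-f(y)\subset\Gamma(y)$. As $|p_y|\sigma(|x-y|)\leq k$, we get

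$$p_y\in C_t(x):=\Gamma(x)+(k+\sigma(t))B .$$

Let $q\in\partial^+g_t(x)$ and $d\in E$. Choose a minimizer $y_s$ for the point $x-sd$. Along a sequence $s\to0^+$, the $y_s$ converge to a minimizer $y$ for $x$, and so $|y_s-x|<t$ eventually. Hence

$$s\langle q,d\rangle+o(s)\leq g_t(x)-g_t(x-sd)\leq\Psi(|x-y_s|)-\Psi(|x-sd-y_s|)=s\langle p_y,d\rangle+o(s).$$

Since $d$ is arbitrary and $C_t(x)$ is closed and convex, $q\in C_t(x)$.

Now let $t\to0$. Stability and Definition 1 give $\partial^+f(x_0)\subset\Gamma(x_0)+kB$. It remains to let $k\downarrow2\kappa$ and to apply Proposition 1. ∎

**II.B.** *Proof of* (b). By (a), we may suppose $\Phi$ finite. Write $K_x=K(\Gamma(x))$. The set $\Gamma(x)$ contains a plane exactly when $K_x$ contains a two-dimensional subspace. By Proposition 1(a), such points $x$ form a closed subset of $\Omega$. In view of Proposition 1(b), it suffices to show that $\partial^+f(x_0)\subset\Gamma(x_0)+\kappa B$ at each point $x_0$ outside this set.

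Take $x_0=0$ and $q\in\partial^+f(0)$. We must prove that

$$\langle q,d\rangle\leq\mu+\kappa|d|\qquad\text{for all }(d,\mu)\in K_0^\circ .\tag{2.1}$$

By density, we may take $(d,\mu)$ in the relative interior of $K_0^\circ$. The case $d=0$ is trivial, so let $|d|=1$. We have $K_0\cap-K_0=L\times\{0\}$, where $\dim L\leq1$ and $d\perp L$. Choose a unit vector $u\perp d$ with $L\subset\mathbb Ru$. Fix $0<\delta<1$ and put $c=(1+\delta)^2$.

(i) *There is an open ball $V$ around $0$ such that the conditions $x\in V$, $p\in\Gamma(x)$, $\langle p,d\rangle\geq\mu$ imply*

$$1+|p|\leq(1+\delta)|\langle p,u\rangle|,\qquad \langle p,d\rangle-\mu\leq\delta|\langle p,u\rangle| .\tag{2.2}$$

Otherwise, take counterexamples $(x_j,p_j)$ with $x_j\to0$. After normalization, a subsequence of $(p_j,-1)$ converges to a unit vector $\nu\in K_0$ with $\langle\nu,(d,\mu)\rangle\geq0$. Because $(d,\mu)$ is a relative interior point, $\nu$ vanishes on $K_0^\circ$. Thus $\nu\in K_0\cap-K_0$, and $\nu=(\pm u,0)$. Along this subsequence $|p_j|\to\infty$ and $p_j/|p_j|\to\pm u$, so (2.2) holds eventually. This is a contradiction.

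(ii) *There is a function $a:V\to[-\delta,\delta]$ with modulus $c\sigma$ such that $a(0)=0$ and*

$$\langle p,d+a(x)u\rangle\leq\mu\qquad\text{for all }x\in V,\ p\in\Gamma(x).\tag{2.3}$$

When $\langle p,u\rangle\neq0$, let $\ell(p)=(\langle p,d\rangle-\mu)/|\langle p,u\rangle|$. Put

$$m^\pm(x)=\sup\big(\{0\}\cup\{\ell(p)\mid p\in\Gamma(x),\ \pm\langle p,u\rangle>0\}\big),\qquad a=m^--m^+ .$$

Then $m^\pm(0)=0$. By (2.2), $0\leq m^\pm\leq\delta$, and every $p\in\Gamma(x)$ orthogonal to $u$ satisfies $\langle p,d\rangle<\mu$.

Let $p^\pm\in\Gamma(x)$ with $\pm\langle p^\pm,u\rangle>0$. Applying the last observation to the convex combination of $p^+$ and $p^-$ which is orthogonal to $u$, we find $\ell(p^+)+\ell(p^-)<0$. So at most one of the numbers $m^\pm(x)$ is positive. It follows that $a(x)\leq-\ell(p^+)$ for every such $p^+$, and $a(x)\geq\ell(p^-)$ for every such $p^-$. This proves (2.3).

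To estimate the modulus, suppose $a(x)<a(x')$, and assume first that $a(x)<0$. Let $p\in\Gamma(x)$ satisfy $\langle p,u\rangle>0$ and $\ell(p)>0$. By (2.2), some $p'\in\Gamma(x')$ satisfies
$$|p'-p|\leq(1+\delta)\langle p,u\rangle\,\sigma(|x-x'|).$$
Inequality (2.3) for $x'$ and $p'$ then gives $\ell(p)+a(x')\leq c\sigma(|x-x'|)$. Taking the supremum over $p$, we obtain $a(x')-a(x)\leq c\sigma(|x-x'|)$. If instead $a(x)\geq0$, then $a(x')>0$, and the same argument applies with $x,x'$ exchanged and $u$ replaced by $-u$.

(iii) *Conclusion.* Let $k>\kappa$. Take a small $t$ with $\omega(t)<k\Phi(2t)$, and put

$$\tau=\Phi(2t)/c,\qquad \rho=c\tau\sigma(3\tau)=o(\tau).$$

For $z\in[-\rho,\rho]$, consider on $[-\tau,0]$ the problem

$$\zeta'(s)=a(sd+\zeta(s)u),\qquad\zeta(-\tau)=z .$$

If $t$ is small enough, the points $sd+\zeta(s)u$ stay in $3\tau B\subset V$, and so $|\zeta(0)-z|\leq\rho$. Call a solution *good* if

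$$f(\zeta(0)u)\leq f(-\tau d+zu)+\mu\tau .$$

By (2.3) and Proposition 1, $(d+a(x)u,\mu)\in K_x^\circ\subset\mathcal T_f(x)$. Nagumo's theorem, applied to the epigraph, therefore provides a good solution for every $z$.

Let $Z^\pm$ be the set of $z$ admitting a good solution with $\pm\zeta(0)\geq0$. These sets are closed by Ascoli's theorem, they cover $[-\rho,\rho]$, and $\pm\rho\in Z^\pm$. Hence they have a common point $z$. From it start two good solutions with $\zeta_1(0)\geq0\geq\zeta_2(0)$.

The difference $w=\zeta_1-\zeta_2$ vanishes at $-\tau$, and $(\Phi\circ w)'\leq c$ wherever $w>0$. So $\Phi(w(0))\leq c\tau$, that is, $w(0)\leq2t$. One of the two solutions thus has $|\zeta_i(0)|\leq t$. Consequently

$$f(0)\leq\omega(t)+f(-\tau d+zu)+\mu\tau\leq f(0)+\tau\big(kc-\langle q,d\rangle+\mu\big)+o(\tau).$$

Letting $t\to0$, then $k\downarrow\kappa$ and $\delta\downarrow0$, we get (2.1). ∎

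## Part III: A FUNCTION FOR WHICH THE ESTIMATE IS EXACT AT EVERY POINT.

**Theorem 2.** *Let $\omega$ and $\sigma$ be moduli with $0<\kappa\leq+\infty$. There are a function $f:E\to\mathbb R$ with modulus $\omega$ and a unit vector field $u$ with modulus $\sigma$ such that, for every $x\in E$,*

(a) $\partial f(x)=\mathbb Ru(x)$;

(b) *if $0<\operatorname{dist}(q,\mathbb Ru(x))<\kappa$, then $x$ is a limit of local maximum points of $f-\langle q,\cdot\rangle$;*

(c) $Df(x)=-\partial(-f)(x)=\mathbb Ru(x)+\kappa B$;

(d) $\partial^rf(x)=E$.

*The field $u$ can be taken uniformly as close as desired to a given constant unit vector.*

**III.A.** We first build one bump whose upper level sets are lenses with a cusped rim. Its profile comes from the classical example of non-uniqueness for $z'=\sigma(z)$. Such bumps will then be inserted densely, in the spirit of the differential equations with non-uniqueness at every point [8].

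Since $\kappa>0$, the function $\Phi$ is finite. By concavity of $\sigma$, this gives

$$\min\{t,\rho\}\leq\frac{\rho}{\sigma(\rho)}\,\sigma(t)\quad(t,\rho>0),\qquad\lim_{\rho\to0^+}\frac{\rho}{\sigma(\rho)}=0 .\tag{3.1}$$

Also $t/\Phi(t)\to0$ as $t\to0^+$, because $\sigma(0)=0$.

**Proposition 2.** *Let $U$ be an open ball, $e$ a unit vector, $\varepsilon>0$, $0<\lambda<1$ and $0<k<\lambda^2\kappa$. There are $g:E\to\mathbb R$ and $b:E\to e^\perp$, compactly supported in $U$ and bounded by $\varepsilon$, with moduli $\lambda\omega$ and $\lambda\sigma$ respectively, such that*

(a) *$\partial^-g(x)\subset\mathbb R(e-b(x))$ for all $x$;*

(b) *on a dense open set, $g$ is locally constant and $b$ is locally Lipschitz;*

(c) *the numbers $\langle p,e\rangle$, for $p\in\partial^-g(x)$ and $x\in U$, are unbounded above and below;*

(d) *if $0<\operatorname{dist}(q,\mathbb Re)<k$, then $g-\langle q,\cdot\rangle$ has a strict local maximum in $U$.*

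*Proof.* Take $U=B(0,2r)$ and write $x=(y,z)$, with $y\in e^\perp$ and $z=\langle x,e\rangle$. Choose $0<\lambda'<\lambda$ with $k<\lambda\lambda'\kappa$. Let $\theta$ be a smooth function on $e^\perp$ with $|\nabla\theta|\leq1$, equal to $r/2-|y|$ near the sphere $|y|=r/2$, and equal to a negative constant $-h_0$ for $|y|\geq r$.

*The field $b$.* For a small $w\in(0,r)$, let $s$ be the odd function given by

$$s(z)=\min\{\tfrac12\lambda'\sigma(2z),\ (w-z)_+\}\qquad(z\geq0).$$

It has modulus $\lambda'\sigma$. For two points of the same sign, this follows from the subadditivity of $\sigma$ and from (3.1). For two points $z$ and $-z'$ with $z,z'>0$, it follows from
$$\tfrac12\sigma(2z)+\tfrac12\sigma(2z')\leq\sigma(z+z').$$

Put $b(y,z)=s(z)\nabla\theta(y)$. We have $|s|\leq w$, and the bounded Lipschitz mapping $\nabla\theta$ has modulus $C\sigma$ for some $C$. So $b$ has modulus $(\lambda'+Cw)\sigma$. We fix $w\leq\varepsilon$ small enough that $\lambda'+Cw\leq\lambda$.

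*The function $g$.* For $0\leq z<w$, let $G(z)=\int_0^z d\zeta/s(\zeta)$. This function is finite and tends to $+\infty$ at $w$, and $G(z)/z\to+\infty$ at $0$. Set $G=+\infty$ on $[w,+\infty)$ and

$$I(y,z)=\theta(y)-G(|z|).$$

For $0<h<h_0$, choose a nowhere dense compact set $A\subset[-h,0]$ with left density $1$ at $0$. To obtain one, move a density point of a Cantor set of positive measure to the origin and intersect with $[-h,0]$. Define

$$\varphi(t)=k\,\operatorname{meas}(A\cap(-\infty,t]),\qquad g=\varphi\circ I,$$

with $\varphi(-\infty)=0$. Then $0\leq g\leq kh$. Both $g$ and $b$ are supported in the cylinder $|y|\leq r$, $|z|\leq w$, which lies in $U$.

Replacing $G$ by $\min\{G,\ h_0+\max\theta\}$ does not change $g$. The derivative of this truncated function is at most $2/(\lambda'\sigma(2z))$ plus a constant. Hence

$$|g(x)-g(x')|\leq(k/\lambda')\,\Phi(2t)+C't,\qquad t=|x-x'|,$$

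where $C'$ does not depend on $h$. Since $k/\lambda'<\lambda\kappa$ and $t/\Phi(2t)\to0$, the right-hand side is at most $\lambda\omega(t)$ for $t\leq t_0$, with $t_0>0$ independent of $h$. We fix $h$ so that $kh\leq\min\{\varepsilon,\lambda\omega(t_0)\}$. Then $g$ has modulus $\lambda\omega$.

(a) Near a point with $|z|\geq w$, the function $g$ vanishes. For $0<|z|<w$, the function $I$ is of class $C^1$ and

$$\nabla I=-\frac{e-b}{s(z)}\neq0 .\tag{3.2}$$

As $g$ is constant on the level hypersurfaces of $I$, its subgradients there are normal to these hypersurfaces.

It remains to consider $p\in\partial^-g(y,0)$. Let $d\in e^\perp$ be a unit vector, and define $z_t>0$ by $G(z_t)=t$. Then $z_t=o(t)$ and $I(y+td,z_t)\leq I(y,0)$. Hence $g(y+td,z_t)\leq g(y,0)$, which gives $\langle p,d\rangle\leq0$. Thus $p\in\mathbb Re$, as required, since $b(y,0)=0$.

(b) Take the open set $\{|z|>w\}\cup\{0<|z|<w,\ I\notin A\}$. It is dense because $A$ is nowhere dense and $G$ is strictly increasing on $[0,w)$. The field $b$ is locally Lipschitz for $z\neq0$, because $\sigma$ is concave.

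(c) Choose $t_1\in(-h,0)$ with $\varphi'(t_1)=k$. For every small $z\neq0$, there is a point $(y,z)\in U$ with $\theta(y)=t_1+G(|z|)$. At this point $g$ is differentiable, and $\langle\nabla g,e\rangle=-k/s(z)$ by (3.2). Let $z\to0$ from either side.

(d) Write $q=(q',q_n)$ and $m=|q'|\in(0,k)$. Put $x_0=(-\tfrac r2\,q'/m,\ 0)$. By the choice of $A$, we have $\varphi(t)-\varphi(0)<mt$ for all small $t\neq0$. For $x$ near $x_0$, it follows that

$$g(x)-g(x_0)-\langle q,x-x_0\rangle\leq-\big(m|y|+\langle q',y\rangle\big)-\big(mG(|z|)+q_nz\big)\leq0 .$$

Equality throughout requires $I(x)=0$, $z=0$ and $y\in-\mathbb R_+q'$. These conditions force $x=x_0$. ∎

**III.B.** *Proof of Theorem 2.* Fix numbers $0<\lambda_0<\lambda_1<\cdots$ tending to $1$, and numbers $0<k_j<\lambda_{j-1}^2\kappa$ tending to $\kappa$. Let $W_1,W_2,\dots$ be the open balls with rational centre and radius.

We construct functions $f_j$ and unit vector fields $u_j$ with the following property:

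$(H_j)$ *$f_j$ and $u_j$ have moduli $\lambda_j\omega$ and $\lambda_j\sigma$; $\partial^-f_j\subset\mathbb Ru_j$ everywhere; and on a dense open set $f_j$ is locally constant and $u_j$ is locally Lipschitz.*

We also choose numbers $\eta_j>0$ and arrange that

$$\|f_j-f_{j-1}\|_\infty,\ \|u_j-u_{j-1}\|_\infty\leq2^{-j}\min_{i<j}\eta_i .\tag{3.3}$$

Start with $f_0=0$, the given constant field $u_0$, and an arbitrary $\eta_0>0$.

(i) *The inductive step.* Choose a ball $B(c_j,R)\subset W_j$ on which $f_{j-1}$ is constant and $u_{j-1}$ is Lipschitz, say with constant $L$. Put $e_j=u_{j-1}(c_j)$.

We first make the field constant near $c_j$. For $0<\rho<R/2$, let $\pi$ be the radial mapping about $c_j$ which changes the radius $t$ into $\min\{t,2(t-\rho)_+\}$. Let $v=u_{j-1}\circ\pi$. Then $v=e_j$ on $B(c_j,\rho)$, and $v=u_{j-1}$ outside $B(c_j,2\rho)$. The difference $v-u_{j-1}$ is $3L$-Lipschitz and is bounded by $L\rho$. By (3.1), we can fix $\rho$ so that $v$ has modulus $\lambda^*\sigma$ for some $\lambda^*<\lambda_j$, and so that $L\rho$ is less than half the bound in (3.3).

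Apply Proposition 2 with $U_j=B(c_j,\rho/2)$, $e_j$, $\lambda_{j-1}$, $k_j$ and a small $\varepsilon$. Set

$$f_j=f_{j-1}+g,\qquad u_j=\frac{v-b}{|v-b|}.$$

Here $b\perp v$, so $|v-b|\geq1$. Normalization is $1$-Lipschitz outside the open unit ball, and therefore $|u_j-v|\leq\varepsilon$.

For two points of $B(c_j,\rho)$, the required moduli follow from those of $g$ and $b$. For two points outside $U_j$, they follow from those of $f_{j-1}$ and $v$. Any other pair of points is at a distance $t\geq\rho/2$, and the increments are then at most $\lambda_{j-1}\omega(t)+\varepsilon$ and $\lambda^*\sigma(t)+\varepsilon$. So the moduli in $(H_j)$, as well as (3.3), hold for small $\varepsilon$.

The inclusion $\partial^-f_j\subset\mathbb Ru_j$ holds on $B(c_j,\rho)$ by Proposition 2(a). Near the other points of $B(c_j,R)$, the function $f_j$ is constant. Near points outside this ball, nothing has changed. The last part of $(H_j)$ follows by intersecting the dense open sets of $(H_{j-1})$ and Proposition 2(b).

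(ii) *The choice of $\eta_j$.* Consider the compact set

$$Q_j=\{q\mid |q|\leq j,\ \ 1/j\leq\operatorname{dist}(q,\mathbb Re_j)\leq k_j-1/j\}.$$

We take $\eta_j$ so small that every continuous $F$ with $|F-f_j|\leq\eta_j$ on $U_j$ has two properties:

(3.4) at points of $U_j$, $F$ has subgradients $p^0,p^+,p^-$ with $|p^0|<1/j$ and $\pm\langle p^\pm,e_j\rangle>j$;

(3.5) for every $q\in Q_j$, the function $F-\langle q,\cdot\rangle$ has a local maximum in $U_j$.

This is possible because $f_j-g$ is constant on $U_j$. Property (3.4) follows from stability, Proposition 2(c), and the vanishing of $g$ near the boundary of $U_j$. As for (3.5), a strict local maximum gives a nearby local maximum under any sufficiently small uniform perturbation, including a small change of $q$. Proposition 2(d) and the compactness of $Q_j$ then give a single $\eta_j$.

(iii) *The limit.* By (3.3), $f_j\to f$ and $u_j\to u$ uniformly, with $\|f-f_j\|_\infty\leq\eta_j$ and $\|u-u_0\|_\infty\leq\eta_0$. The limits have moduli $\omega$ and $\sigma$, and $\partial^-f\subset\mathbb Ru$ by stability. Proposition 1, (1.1) and Theorem 1(b) yield

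$$\partial f(x)\subset\mathbb Ru(x),\qquad-\partial(-f)(x)\subset Df(x)\subset\mathbb Ru(x)+\kappa B .\tag{3.6}$$

Fix $x$, and take a subsequence of the balls $W_j$ which shrinks to $x$. Along it, $e_j\to u(x)$.

Apply (3.4) to $f$. The subgradients $p_j^0$ give $(0,-1)\in N^-(x)$. The other two have the form $p_j^\pm=t_j^\pm u(x_j^\pm)$, with $x_j^\pm\to x$ and $t_j^\pm\to\pm\infty$. They give $(\pm u(x),0)\in N^-(x)$. Thus $\mathbb Ru(x)\subset\partial f(x)$, which proves (a).

If $0<\operatorname{dist}(q,\mathbb Ru(x))<\kappa$, then $q\in Q_j$ for all large $j$ in the subsequence. So (3.5) gives (b). At a local maximum of $f-\langle q,\cdot\rangle$, the vector $q$ is a supergradient of $f$. Hence $q\in-\partial(-f)(x)$ by (1.1). This set is closed, and (c) follows from (3.6).

Finally, let $(d,\mu)\in\mathcal T_f^r(x)$. Then $(d,\mu)\in\mathcal T_f^r(x')\subset\mathcal T_f(x')$ for all $x'$ near $x$, and so $d\perp u(x')$ by (a). Apply Theorem 1 near $x$ to the constant mapping $\Gamma=d^\perp$, which has the modulus $t\mapsto t$. It gives $Df(x)\subset d^\perp$. By (c), $d=0$, and then $\mu\geq0$. This proves (d). ∎

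## Part IV: COMPARISON RESULTS. APPLICATIONS.

**IV.A.** Theorems 1 and 2 combine as follows.

**Theorem 3.** *Given moduli $\omega$ and $\sigma$, consider the functions $f:E\to\mathbb R$ with modulus $\omega$ for which $\partial f$ has modulus $\sigma$. If $\kappa=0$, all of them satisfy $Df=\partial f$ everywhere. If $\kappa>0$, one of them satisfies this equality nowhere.*

**Comments.**

$C_1$. *Hölder moduli.* Let $\omega(t)=At^\alpha$ and $\sigma(t)=Mt^\beta$, with $A,M>0$ and $0<\alpha,\beta\leq1$. Then

$$\kappa=\begin{cases}0&\text{if }\alpha+\beta>1,\\ \alpha\,2^{-\alpha}AM&\text{if }\alpha+\beta=1,\\ +\infty&\text{if }\alpha+\beta<1.\end{cases}$$

On the critical line, Theorem 2 separates the three gradients $\partial f$, $Df$ and $\partial^rf$ of [9] at every point. They are a line, a cylinder of finite radius, and the whole space.

$C_2$. *The Lipschitz hypothesis of* [9] *cannot be replaced by a weaker modulus.* Suppose $\omega(t)/t\to+\infty$ as $t\to0^+$. The right derivative $\omega'$ then tends to $+\infty$, so some modulus $\sigma$ satisfies $\sigma\geq(\omega')^{-1/2}$ near $0$. It follows that $\Phi=o(\omega)$ and $\kappa=+\infty$. Hence there is a function with modulus $\omega$ for which $\partial f(x)$ is a line and $Df(x)=E$, for all $x$.

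At every boundary point of its epigraph, the tangent cone is the half-hyperplane $u(x)^\perp\times\mathbb R_+$, while the symmetric tangent cone is the vertical half-line. By Rockafellar's result, a line is the smallest nonempty generalized gradient for which $Df(x)\neq\partial f(x)$ is possible. For the same reason, Theorem 2 has no analogue for $n=1$.

$C_3$. *Hypotheses on $\partial f$ alone.* A modulus $\sigma$ for $\partial f$ forces $Df=\partial f$ for all continuous $f$ if and only if it satisfies Osgood's condition. For sufficiency, note that a continuous function has a modulus on every ball. For necessity, take $\omega=\Phi^{1/2}$ in Theorem 2.

$C_4$. *Maximization problems.* In Theorem 2, take $|u-u_0|\leq1/2$, and choose $q\perp u_0$ with $0<|q|<\kappa$. Put $F=f-\langle q,\cdot\rangle$. Then $\partial F(x)=\mathbb Ru(x)-q$ is a continuously varying line, and
$$\operatorname{dist}(0,\partial F(x))\geq|q|/2\qquad\text{for every }x.$$
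Yet the local maximum points of $F$ are dense in $E$. So $\partial F$ cannot replace $DF$ in the necessary condition for a maximum, even when it is nonempty and continuous everywhere.

**IV.B. The role of planes.** Theorem 2 shows that the constant in Theorem 1(b) is exact for every pair of moduli. That constant does not extend to all mappings $\Gamma$.

**Proposition 3.** *For $n\geq3$, the factor $2$ in Theorem* 1(a) *cannot be replaced by a number smaller than $(2-2/n)^{1/2}$, even when the values of $\Gamma$ are half-spaces.*

*Proof.* Identify $E$ with $\mathbb R\times H$, where $H=\{z\in\mathbb R^n\mid\sum z_i=0\}$, and put $\ell=(1-1/n)^{1/2}$. Let $\sigma_0$ be the modulus equal to $1/\log(1/t)$ on $(0,e^{-2}]$ and constant afterwards. Let $\Phi_0(t)=\int_0^tds/\sigma_0(s)$. For each fixed $A>0$,

$$\sigma_0(At)\sim\sigma_0(t),\qquad\Phi_0(At)\sim A\,\Phi_0(t)\qquad(t\to0^+).\tag{4.1}$$

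For $z\in H$ and $1\leq m<n$, let $\xi_m(z)\geq0$ be the mean of the $m$ largest coordinates minus the mean of the $m+1$ largest. Let $r_i(z)=\max_jz_j-z_i$. Denote by $\pi_s(z)$ the uniform probability vector on $\{i\mid r_i(z)<s\}$, and by $\bar\pi$ the one on $\{1,\dots,n\}$. Define

$$f(y,z)=\ell^2y-\sum_m\Phi_0(\xi_m(z)),\qquad v(z)=\int_0^\infty(\pi_s(z)-\bar\pi)\,\sigma_0'(s)\,ds,$$

$$\Gamma(y,z)=\{p\mid\langle p,(1,v(z))\rangle\leq0\}.$$

Let $w_m$ be the uniform probability vector on $\{1,\dots,m\}$ minus the one on $\{1,\dots,m+1\}$. These vectors are orthogonal and $\sum|w_m|^2=\ell^2$. In the region $z_1>\dots>z_n$ we have

$$0<\xi_m(z)=\langle w_m,z\rangle\leq r_{m+1}(z),\qquad v(z)=\sum_m\sigma_0(r_{m+1}(z))\,w_m .\tag{4.2}$$

The other regions are obtained by permuting the coordinates.

*Moduli.* Let $x=(y,z)$ and $x'=(y',z')$ be at distance $t$. The vectors $\pi_s(z)$ and $\pi_s(z')$ differ by at most $\sqrt2$, and they differ only for $s$ in a set of measure at most $2nt$. As $\sigma_0'$ is nonincreasing,
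$$|v(z)-v(z')|\leq\sqrt2\,\sigma_0(2nt).$$
By (4.2), the sum of any subfamily of the $\xi_m$ is $\ell$-Lipschitz. So $\sum_m(\xi_m(z')-\xi_m(z))_+\leq\ell t$, and the concavity of $\Phi_0$ gives
$$|f(x)-f(x')|\leq t+(n-1)\,\Phi_0\big(\ell t/(n-1)\big).$$
Fix $c>1$. By (4.1), on a small ball around $0$, $f$ has modulus $c\ell\Phi_0$ and $\Gamma$ has modulus $c\sqrt2\,\sigma_0$. For these moduli, $\kappa=c^2\ell/\sqrt2$.

*Subgradients.* In the region $z_1>\dots>z_n$, (4.2) gives

$$\langle\nabla f,(1,v)\rangle=\ell^2-\sum_m|w_m|^2\,\frac{\sigma_0(r_{m+1})}{\sigma_0(\xi_m)}\leq0,$$

and the same holds in the other regions. If $z$ has a unique largest coordinate, all the $\xi_m(z)$ are positive and $f$ is Lipschitz nearby. The set $\partial f(y,z)$ is then the convex hull of the limits of gradients taken in these regions [5, Theorem 2.5.1], so it lies in $\Gamma(y,z)$.

If the largest coordinate is repeated, raise one occurrence of it by $t$ and subtract $t\bar\pi$. Then $\xi_1$ changes from $0$ to $t/2$. Each of the other terms $\Phi_0(\xi_m)$ either starts from $0$ or is Lipschitz nearby. The derivative of $f$ in this direction is therefore $-\infty$, and $\partial^-f(y,z)$ is empty. Thus $\partial^-f\subset\Gamma$ everywhere.

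Finally, $(\ell^2,0)\in\partial^+f(0)\subset Df(0)$ and $v(0)=0$. The distance from $(\ell^2,0)$ to $\Gamma(0)$ is
$$\ell^2=c^{-2}(2-2/n)^{1/2}\,\kappa .$$
Letting $c\downarrow1$ completes the proof. ∎

**Remark.** For $n\geq3$, the best factor in Theorem 1(a) thus lies between $(2-2/n)^{1/2}$ and $2$. We have not determined it. Its value does not affect the threshold in Theorem 3.
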